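\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathsf P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\lot}{\mathrm{lot}}
\newcommand{\void}{\mathrm{void}}
\DeclareMathOperator{\first}{top}

\title{Strategic Partitioning with Limited Information in Two-Round Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study two-round elections in which an agenda setter splits $n$ candidates into two groups, whose plurality winners meet in a majority final. The $m$ voters are drawn from an urn of preference lists, designed before the target candidate is known. De Santis, Di Crescenzo and Mustaro showed that, for large $n$, a setter who knows nothing about the voters drawn can make the failure probability decay roughly like $(4/5)^m$. We let the setter prepare $k$ partitions for each target and choose among them after the draw, and we bound the best base that can replace $4/5$ as $m\to\infty$. For every urn and every $n$, the base is at least $e^{-23\sqrt k}$. If the groups may have different sizes and $n$ is large in terms of $k$, an urn built on a binary tree gives $e^{-\Omega(\sqrt k)}$ when ties are settled by lot, so the square root is exact in that case. It gives $e^{-\Omega(k^{1/3})}$ when ties void the election. With cyclic preferences the base decays at most polynomially in $k$. If the groups must have equal sizes, then under either tie rule the optimal base tends to $1/2$ as $n\to\infty$, for every $k\ge4$. In this case two bits of information give the same limiting base as full knowledge of the electorate.
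\end{abstract}

\maketitle

\section{Introduction}

The organizer of an election can often decide its outcome through the procedure alone. How reliably this can be done depends on what the organizer knows about the voters. In this paper we measure that dependence for a two-round voting scheme.

There are $n$ candidates and $m$ voters, each with a strict preference list. An agenda setter divides the candidates into two groups $A$ and $B$. Every voter votes for his or her favourite in each group, and the two plurality winners meet in a majority final. We consider two ways of handling a tie: it may void the election, or it may be settled by lot.

De Santis, Di Crescenzo and Mustaro \cite{DDM} posed the following challenge. The setter designs an urn of preference lists, from which the voters are drawn independently. An adversary names a target, and the setter must elect it without seeing the voters. With the urn of cyclic lists, groups of equal size and void ties, they obtain a failure probability of at most $\rho^{m+o(m)}$, where the \emph{failure rate} $\rho$ tends to $4/5$ as $n\to\infty$. The same rate applies to the universal victory event, in which a single electorate elects each candidate under that candidate's own partition.

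We ask how far this rate can be lowered by a limited amount of information. The setter prepares a \emph{menu} of $k$ partitions for each target, and an informant who has seen the voters says which one to use. The setter thus receives $\log_2k$ bits. The case $k=1$ is the blind regime of \cite{DDM}, and a menu containing all partitions amounts to full knowledge.

Our first result is a lower bound. For every $n$, every urn and either tie rule, the failure rate is at least
\[
e^{-23\sqrt k}
\]
(Theorem \ref{thm:lower}). Our second result is an urn which, when the sizes of the groups are unrestricted and $n\ge n_0(k)$, has failure rate at most
\[
2^{-\sqrt{k/2}+O(\log k)}\ \text{ with lots},\qquad
2^{-(k/18)^{1/3}+O(\log k)}\ \text{ with void ties}
\]
(Theorem \ref{thm:upper}). In this regime the optimal rate with lots is therefore $e^{-\Theta(\sqrt k)}$. With void ties we do not determine the power of $k$. Under both rules, however, the optimal rate is doubly exponentially small in the number of bits. A new urn is needed for this, since the rate of the cyclic urn is at least $(1-2/n)(k+1)^{-2}$ (Corollary \ref{cor:cyclic}).

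The square root comes from the voters who rank the target $x$ low. A voter who places $x$ in the last $\varepsilon$-fraction of the list can support $x$ only in a group of relative size about $\varepsilon$ or less. A much smaller group contains the first choices of too few voters to be useful. Each partition therefore works at essentially one scale $\varepsilon$. A rate of $e^{-L}$ requires about $L$ scales, with about $L$ partitions for each.

With groups of equal size, as in \cite{DDM}, information stops helping almost at once. No urn and no menu gives a rate below $1/2-1/n$, and four partitions per target give a rate tending to $1/2$ as $n\to\infty$, even with void ties (Theorem \ref{thm:equal}). Thus $1/2$ is the exact limit of what information and a better urn can make of the constant $4/5$.

Control by run-off partition of candidates was introduced by Bartholdi, Tovey and Trick \cite{BTT}. Explicit tie rules and equal group sizes were considered in \cite{HHR} and \cite{EHH}, respectively. These works concern computational complexity for a known profile. De Baets and De Santis \cite{DD} construct fixed and random electorates for which every candidate can win a knockout tournament. The closest work is \cite{DDM}, and we know of no earlier bounds for menus in its model.

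Several ideas are borrowed. Both of our constructions use the device of \cite{DDM} of channelling a block of voters to each intended finalist while scattering the other votes. Preparing $k$ plans and choosing among them later is known in optimization as finite adaptability \cite{BC}. Ranks measured against a distribution on the candidates are used, for instance, in \cite{CLRVW}. The random deletion in Lemma \ref{lem:hansel} goes back to Hansel \cite{Han}, and its biased form is familiar from graph entropy \cite{Kor}.

The paper is organized as follows. Section \ref{sec:prelim} fixes the model. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} constructs the tree urn. Section \ref{sec:equal} treats groups of equal size, and Section \ref{sec:concl} lists what remains open.

\section{Preliminary results}\label{sec:prelim}

The set of candidates is $[n]=\{1,\dots,n\}$, with $n\ge2$. A \emph{list} $\omega$ is a permutation of $[n]$, and $\first(\omega)$ is its first choice. An \emph{urn} is a probability measure $\mu$ on lists; no symmetry is required. The voting profile consists of $m$ independent draws from $\mu$. Logarithms are natural unless a base is shown.

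Given a target $x$, we identify a partition with its group $A\ni x$, and write $B=[n]\setminus A\neq\emptyset$. The \emph{leaders} of a group are its members with the most first-round votes.

\begin{definition}
The partition $A$ \emph{secures $x$ under the lot rule} if $x$ is the only leader of $A$, and each leader of $B$ is ranked below $x$ by more than half of the voters. It \emph{secures $x$ under the void rule} if, in addition, $B$ has only one leader.
\end{definition}

The second notion is victory in the sense of \cite{DDM}. The first says that $x$ wins however the ties are resolved.

\begin{definition}
A \emph{$k$-strategy} consists of an urn and, for each candidate $x$, a \emph{menu} of at most $k$ partitions. Neither depends on $m$. Let $F_x$ be the event that some partition in the menu of $x$ secures $x$, and let $F^{(2)}=\bigcap_xF_x$ be the universal victory event. The \emph{failure rate} of the strategy is
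\begin{equation}\label{eq:rate}
\limsup_{m\to\infty}\big(1-\PP(F^{(2)})\big)^{1/m}
=\max_{x\in[n]}\ \limsup_{m\to\infty}\big(1-\PP(F_x)\big)^{1/m}.
\end{equation}
Its infimum over all $k$-strategies is denoted by $\rho_\lot(n,k)$ or $\rho_\void(n,k)$, according to the tie rule. For even $n$, we write $\rho^=_\lot(n,k)$ and $\rho^=_\void(n,k)$ when all partitions must satisfy $|A|=|B|$.
\end{definition}

The equality in \eqref{eq:rate} follows from the union bound. Clearly $\rho_\lot\le\rho_\void$ and $\rho^=_\lot\le\rho^=_\void$.

\begin{rem}
Suppose that ties are settled by fair lots, drawn after the partition is chosen. A partition that does not secure $x$ under the lot rule then makes $x$ lose with probability at least $1/(2n)$. Hence the actual probability of defeat, with the best choice from the menu, has the same exponential rate as $1-\PP(F_x)$.
\end{rem}

We use two standard estimates. Here $D(\nu\|\mu)=\sum_\omega\nu(\omega)\log(\nu(\omega)/\mu(\omega))$.

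\begin{lemma}\label{lem:types}
Consider $m$ independent draws from a distribution $\mu$ on a finite set $\mathcal X$.
\begin{enumerate}
\item[(i)] Their empirical distribution takes at most $(m+1)^{|\mathcal X|}$ values. Each value $\nu$ has probability between $(m+1)^{-|\mathcal X|}e^{-mD(\nu\|\mu)}$ and $e^{-mD(\nu\|\mu)}$.
\item[(ii)] For $\beta>0$, the probability that at least $\beta m$ draws fall in a given set of measure $p$ is at most $2^mp^{\beta m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the method of types; see \cite[Section 2.1.1]{DZ}. Part (ii) is a union bound over the sets of $\lceil\beta m\rceil$ draws.
\end{proof}

\section{A Lower Bound for Every Urn}\label{sec:lower}

Throughout this section we fix a $k$-strategy and use the lot rule, so that the bounds apply to both rules. We write $\pi(y)=\mu(\first=y)$ for the distribution of first choices. Given a target $x$ with menu $A_1,\dots,A_k$ (repetitions are allowed), put $B_i=[n]\setminus A_i$ and
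\[
S_i=\{\omega: x\text{ precedes all other members of }A_i\},\qquad
T_i=\{\omega:\first(\omega)\in A_i\setminus\{x\}\}.
\]
These two sets of lists are disjoint.

\begin{definition}
A set $C$ of lists is \emph{independent} for $x$ if, for every $i$, either $C\cap S_i=\emptyset$ or $C\cap T_i=\emptyset$.
\end{definition}

The first lemma describes profiles that defeat the whole menu.

\begin{lemma}\label{lem:block}
Let $h\ne x$, and let $C$ be an independent set whose lists all rank $h$ above $x$. Consider a profile in which every list belongs to $C$ or begins with $h$. Suppose that $h$ has $q$ first places and no candidate has more. Suppose also that every $A_i$ containing the first choice of some voter contains a candidate with $q$ first places. Then no $A_i$ secures $x$.
\end{lemma}

\begin{proof}
All voters prefer $h$ to $x$. In particular, $x$ is nobody's first choice. If $h\in A_i$, then $x$ receives no votes, so assume $h\in B_i$. If $A_i$ contains no voter's first choice, the votes in $B_i$ are exactly the first choices. Then $h$ is a leader of $B_i$, and it beats $x$.

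Otherwise some voter has a list in $T_i$. This list does not begin with $h$, so it lies in $C$. By independence, $C\cap S_i=\emptyset$. Thus only the $q$ voters whose lists begin with $h$ can vote for $x$, while another member of $A_i$ receives at least $q$ votes.
\end{proof}

Such profiles need exact ties among the numbers of first places. The next lemma arranges these ties at the cost of a factor $k+1$ in the rate.

\begin{lemma}\label{lem:prob}
Let $h$ and $C$ be as in Lemma \ref{lem:block}. Suppose that the first choice $y$ of every list in $C$ satisfies $y\ne h$ and $\pi(y)\le\pi(h)$. Then
\[
\liminf_{m\to\infty}\big(1-\PP(F_x)\big)^{1/m}\ge\frac{\mu(C)}{k+1}.
\]
\end{lemma}

\begin{proof}
We may assume $\mu(C)>0$. Enumerate the candidates $y$ for which $C\cap\{\first=y\}$ has positive measure as $y_1,\dots,y_r$, so that these measures are $p_1\ge\dots\ge p_r$. Mark the index $1$ and, for each $i$, the least index $l$ with $y_l\in A_i$, if there is one. This divides $[r]$ into at most $k+1$ intervals, in each of which only the first index is marked. One of them, say $\{a,\dots,b\}$, satisfies
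\[
p_a+\dots+p_b\ge\mu(C)/(k+1).
\]
If $a=b$, then with probability at least $p_a^m$ all voters have the first choice $y_a\ne x$, and $F_x$ fails. So assume $a<b$.

Define a measure $\lambda$ as follows. For $l\le b$, rescale $\mu$ on $C\cap\{\first=y_l\}$ to have mass $\min(p_l,p_a)$. Rescale $\mu$ on $\{\first=h\}$ to have mass $p_a$. Put no mass elsewhere. Since $p_a\le\pi(y_a)\le\pi(h)$, we have $\lambda\le\mu$. The total mass $Z$ of $\lambda$ is at least $\mu(C)/(k+1)$.

For large $m$, form a profile by giving each $y\in\{h,y_1,\dots,y_{b-1}\}$ exactly $\lceil m\lambda(\first=y)/Z\rceil$ first places, and giving the rest to $y_b$. The latter number lies between $mp_b/Z-b$ and $mp_b/Z$. Among the voters with a given first choice, distribute the lists over the support of $\lambda$ in proportion to $\lambda$, up to rounding.

The candidates $h,y_1,\dots,y_a$ now have $q=\lceil mp_a/Z\rceil$ first places, and no candidate has more. If $A_i$ contains some $y_l$ with $l\le b$, then the least such index is marked, and hence is at most $a$. By Lemma \ref{lem:block}, this profile lies outside $F_x$.

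As $m\to\infty$, its empirical distribution tends to $\lambda/Z$. Moreover $D(\lambda/Z\,\|\,\mu)\le\log(1/Z)$, because $\lambda\le\mu$. Lemma \ref{lem:types}(i) completes the proof.
\end{proof}

This already limits what information can do for cyclic preferences.

\begin{corollary}\label{cor:cyclic}
Let $n\ge3$, and let $\mu$ be uniform on the lists $(s,s+1,\dots,n,1,\dots,s-1)$, $s\in[n]$. Every $k$-strategy with this urn has failure rate at least $(1-2/n)(k+1)^{-2}$.
\end{corollary}

\begin{proof}
Take $x=n$ and $h=n-1$. The list starting at $s$ lies in $S_i$ exactly when $s$ exceeds every member of $A_i\setminus\{n\}$. These $k$ thresholds cut $[n-2]$ into at most $k+1$ intervals. Let $C$ consist of the lists starting in the longest interval. For each $i$, the set $C$ is contained in $S_i$ or disjoint from it, so $C$ is independent. Now apply Lemma \ref{lem:prob}.
\end{proof}

For a general urn, we obtain an independent set from the following lemma. It adds a sampling step to Hansel's random deletion argument.

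\begin{lemma}\label{lem:hansel}
Let $P$ be a probability measure on a finite set $V$. For $i$ in a finite set $I$, let $S_i,T_i\subseteq V$ satisfy $S_i\cap T_i=\emptyset$. Suppose that $\delta>0$ and that
\[
P\Big(\bigcup_{i:\,u\in S_i}T_i\Big)\le\delta\qquad\text{for every }u\in V.
\]
Then some $C\subseteq V$ is disjoint from $S_i$ or from $T_i$ for each $i$, and satisfies
\[
P(C)\ge\frac12\exp\Big(-4\sum_{i\in I}\sqrt{2\delta P(T_i)}\Big).
\]
\end{lemma}

\begin{proof}
Discard the points of measure zero, and then the indices for which $S_i$ or $T_i$ is empty. Thus $\sigma_i=P(S_i)$ and $\tau_i=P(T_i)$ are positive.

Draw $r=\lfloor1/(2\delta)\rfloor$ independent points from $P$. Let $J$ be the set of indices $i$ for which $S_i$ contains none of them. We have $\sigma(1-\sigma)^{2r}\le1/(2r+1)\le2\delta$ for $\sigma\in[0,1]$, so
\[
\mathsf E\sum_{i\in J}\sqrt{\sigma_i\tau_i}
=\sum_{i\in I}(1-\sigma_i)^r\sqrt{\sigma_i\tau_i}
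\le\sum_{i\in I}\sqrt{2\delta\tau_i}=:\Sigma.
\]
Fix a draw for which $\sum_{i\in J}\sqrt{\sigma_i\tau_i}\le\Sigma$, and put $G=V\setminus\bigcup_{i\notin J}T_i$. The hypothesis gives $P(G)\ge1-r\delta\ge1/2$.

Independently for each $i\in J$, delete $S_i$ from $G$ with probability $\tau_i/(\sigma_i+\tau_i)$, and otherwise delete $T_i$. The remaining set $C$ is disjoint from one member of every pair. A point $u\in G$ survives with probability $e^{-\varphi(u)}$, where
\[
\varphi=\sum_{i\in J}\Big[\mathbf 1_{S_i}\log\Big(1+\frac{\tau_i}{\sigma_i}\Big)+\mathbf 1_{T_i}\log\Big(1+\frac{\sigma_i}{\tau_i}\Big)\Big].
\]
Since $\log(1+t)\le\sqrt t$, we have $\int\varphi\,dP\le2\Sigma$. Jensen's inequality on $G$ now yields
\[
\mathsf E\,P(C)\ge P(G)\,e^{-2\Sigma/P(G)}\ge\tfrac12e^{-4\Sigma}.\qedhere
\]
\end{proof}

It remains to find a target and a scale at which its menu is thin.

\begin{theorem}\label{thm:lower}
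Let $n\ge2$ and $k\ge1$. For every $k$-strategy there is a candidate $x$ such that, under either tie rule,
\[
\liminf_{m\to\infty}\big(1-\PP(F_x)\big)^{1/m}\ge e^{-23\sqrt k}.
\]
In particular, $\rho_\void(n,k)\ge\rho_\lot(n,k)\ge e^{-23\sqrt k}$.
\end{theorem}

\begin{proof}
Let $M=\lceil6\sqrt k\,\rceil$. Suppose first that $\pi(y)\ge4^{-M-1}$ for some $y$. With probability $\pi(y)^m$ all voters rank $y$ first, and then no other candidate is secured. Since $4^{-M-1}\ge e^{-23\sqrt k}$, we may assume from now on that $\pi(y)<4^{-M-1}$ for all $y$.

Order the candidates by decreasing $\pi$, and let $H$ be the shortest initial segment with $\pi(H)\ge1/2$. Then $\pi(H)\le9/16$.

\smallskip
\emph{Choice of the target.} Let $r(\omega,x)$ be the $\pi$-measure of the set formed by $x$ and the candidates below $x$ in $\omega$. For $s\in[M]$, put
\[
V_s(x)=\{\omega:\first(\omega)\notin H,\ r(\omega,x)\le4^{-s}\},\qquad f_s(x)=4^s\mu(V_s(x)).
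\]
For fixed $\omega$, the candidates $x$ with $r(\omega,x)\le4^{-s}$ form the longest final segment of $\omega$ of measure at most $4^{-s}$. Its measure is at least $4^{-s}-4^{-M-1}\ge\frac34\,4^{-s}$. Therefore
\[
\sum_x\pi(x)f_s(x)\ge\frac34\big(1-\pi(H)\big)\ge\frac{21}{64}.
\]
Fix $x$ with $\sum_sf_s(x)\ge21M/64$, and drop $x$ from the notation. The terms with $f_s<1/16$ contribute at most $4M/64$, so
\begin{equation}\label{eq:fsum}
\sum_{s:\,f_s\ge1/16}f_s\ge\frac M4.
\end{equation}

\emph{Choice of the scale.} For the menu of $x$, define
\[
I_s=\{i:\pi(A_i)\le4^{-s}\},\qquad\kappa_s=\sum_{i\in I_s}2^s\sqrt{\pi(A_i)}.
\]
The contributions of a fixed $i$ to $\kappa_1,\kappa_2,\dots$ form a geometric progression of ratio $2$ whose terms are at most $1$. Hence $\sum_s\kappa_s\le2k$. By \eqref{eq:fsum}, some $s\in[M]$ satisfies
\begin{equation}\label{eq:scale}
f_s\ge\frac1{16}\qquad\text{and}\qquad\frac{\kappa_s}{f_s}\le\frac{8k}M.
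\end{equation}

\emph{Construction of an independent set.} If $\omega\in V_s\cap S_i$, then $A_i$ lies in the final segment of $\omega$ that starts at $x$. This segment has $\pi$-measure at most $4^{-s}$. It follows that $V_s\cap S_i=\emptyset$ for $i\notin I_s$, and that
\[
\mu\Big(\bigcup_{i:\,\omega\in S_i}T_i\Big)\le4^{-s}\qquad\text{for every }\omega\in V_s.
\]
We may therefore apply Lemma \ref{lem:hansel} to $P=\mu(\,\cdot\mid V_s)$ and the pairs $(S_i\cap V_s,T_i\cap V_s)$, $i\in I_s$, with $\delta=1/f_s$. As $P(T_i)\le4^s\pi(A_i)/f_s$, we have $\sum_{i\in I_s}\sqrt{\delta P(T_i)}\le\kappa_s/f_s$. Using \eqref{eq:scale} and $32\sqrt2<46$, we obtain an independent set $C_0\subseteq V_s$ with
\[
\mu(C_0)\ge\tfrac12\,\mu(V_s)\,e^{-46k/M}\ge\tfrac1{32}\,4^{-M}e^{-46k/M}.
\]

\emph{Choice of the rival.} In each list of $C_0$, the members of $H$ ranked above $x$ have $\pi$-measure at least $\pi(H)-1/4\ge\pi(H)/2$. By averaging, some $h\in H$ is ranked above $x$ on a set $C\subseteq C_0$ with $\mu(C)\ge\mu(C_0)/2$. The first choices of the lists in $C$ lie outside $H$, so Lemma \ref{lem:prob} applies. Finally,
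\[
\log\frac{k+1}{\mu(C)}\le\log(k+1)+\log256+\Big(6\log4+\frac{46}6\Big)\sqrt k\le23\sqrt k.\qedhere
\]
\end{proof}

\section{An Urn Built on a Binary Tree}\label{sec:upper}

\subsection{The Urn and the Partitions}

Fix integers $L\ge4$ and $N\ge2$. A \emph{word} is a binary string of length between $0$ and $L$, and a \emph{leaf} is a word of length $L$. A word \emph{extends} each of its prefixes, including itself. For a word $u$ and $1\le s\le|u|$, let $W_s(u)$ be the set of words of length at least $s$ that agree with $u$ in the first $s-1$ digits and differ from it in digit $s$.

Let $n\ge2^{L+2}N$. Give each candidate a \emph{label} $(w,a)$, consisting of a word $w$ and a \emph{position} $a\in\Z_N$, so that every label is used at least twice.

\begin{definition}
In the \emph{tree urn}, a voter draws a leaf $u$ and a \emph{seed} $\theta\in\Z_N$, uniformly and independently. The voter's list consists of $2L+1$ blocks.
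\begin{itemize}
\item The first $L+1$ blocks correspond to the prefixes of $u$, from the longest to the shortest. Each holds the candidates with that word.
\item The last $L$ blocks hold the candidates with words in $W_1(u),\dots,W_L(u)$, in this order.
\end{itemize}
Inside a block, the candidates are listed by position, in the order $\theta,\theta+1,\dots,\theta-1$. Candidates with the same position appear in increasing order.
\end{definition}

Thus a voter first climbs from a leaf to the root, and then ranks the other branches from the most distant to the nearest.

Fix a target $x$ with label $(z,a)$, and let $d=|z|$. Define the \emph{regions} $Q_s=W_s(z)$ for $1\le s\le d$, and let $Q_{d+1}$ be the set of extensions of $z$. Each $Q_s$ is the set of extensions of a single word, of length $\ell_s=\min(s,d)$. Each leaf lies in exactly one region. The regions play the role of the scales in Section \ref{sec:lower}.

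Let $\ell_s<t\le L$, and let $\U$ be a non-empty set of words of length $t$ in $Q_s$. For each $v\in\U$, choose one candidate $j_v$ with label $(v,a+1)$. We define
\[
A(\U)=\{x\}\cup\Big(\{\text{candidates whose word extends some }v\in\U\}\setminus\{j_v:v\in\U\}\Big).
\]
Note that $z$ extends no member of $\U$.

Let $\nu$ be a probability distribution on the leaves. We write $\nu(v)$ for the mass of the leaves extending $v$, and put
\[
\nu^*=\max_{v\in\U}\nu(v),\qquad\nu(\U)=\sum_{v\in\U}\nu(v),\qquad\gamma_s=\sum_{s'>s}\nu(Q_{s'}).
\]
The \emph{margins} of $\U$ under the two tie rules are
\begin{align*}
g_\lot(\U,\nu)&=\min\big\{\nu(Q_s)-\nu(\U),\ \nu^*,\ \tfrac12-\gamma_s-\nu^*\big\},\\
g_\void(\U,\nu)&=\min\big\{g_\lot(\U,\nu),\ 2\nu^*-\nu(\U)\big\}.
\end{align*}

\begin{lemma}\label{lem:votes}
In a profile from the tree urn, let $\nu$ be the empirical distribution of the leaves, and let $\eta$ be the largest fraction of voters with a common seed. Under either tie rule, $A(\U)$ secures $x$ whenever the corresponding margin exceeds $\eta$.
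\end{lemma}

\begin{proof}
Write $A=A(\U)$, and consider a voter $(u,\theta)$. We start with an observation.
\begin{itemize}
\item[$(*)$] If $u\in Q_s$, the voter ranks $x$ above every candidate whose word lies in $Q_s$ and is not a prefix of $u$.
\end{itemize}
For $s=d+1$ this holds because $z$ is a prefix of $u$. For $s\le d$ we have $z\in W_s(u)$, while the words in question share their first $s$ digits with $u$ and so belong to later blocks.

There are three cases in the first round.
\begin{enumerate}
\item[(a)] The leaf $u$ extends some $v\in\U$. The list begins with the blocks of the prefixes of $u$ of lengths $L,\dots,t$. The only member of $B$ in these blocks is $j_v$, which receives the vote in $B$. The vote in $A$ goes to a candidate labelled $(u,\theta)$, since this label is used at least twice.
\item[(b)] The leaf $u$ lies in $Q_s$ and extends no member of $\U$. By $(*)$, the vote in $A$ goes to $x$. The vote in $B$ goes to a candidate labelled $(u,\theta)$, which is none of the $j_v$.
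\item[(c)] The leaf $u$ is not in $Q_s$. The vote in $B$ is as in (b). The set $A\setminus\{x\}$ lies in a single block of the list and contains a candidate of every position. Hence the vote in $A$ goes to $x$ or to a candidate of position $\theta$.
\end{enumerate}
Consequently $x$ receives at least a fraction $\nu(Q_s)-\nu(\U)$ of the votes, and $j_v$ receives exactly the fraction $\nu(v)$. Any other candidate is chosen only by voters whose seed equals its position, and so receives at most the fraction $\eta$.

If $g_\lot>\eta$, it follows that $x$ is the only leader of $A$, and that the leaders of $B$ are the $j_v$ with $\nu(v)=\nu^*$. If moreover $2\nu^*>\nu(\U)$, there is only one such $v$.

Now consider the final between $x$ and a leader $j_v$. By $(*)$, a voter whose leaf lies in $Q_s$ and does not extend $v$ prefers $x$. If $u\in Q_{s'}$ with $s'<s$, then $z$ and $v$ both lie in $W_{s'}(u)$, because they share their first $s-1$ digits. In that block, position $a$ precedes position $a+1$ unless $\theta=a+1$. So the fraction of voters who prefer $j_v$ is at most $\nu^*+\gamma_s+\eta<1/2$.
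\end{proof}

\subsection{The Menus and the Failure Rate}

The menu of $x$ consists of the partitions $A(\U)$ for the following sets $\U$.
\begin{itemize}
\item \emph{Lot rule.} For each $s$ and each $t$ with $\ell_s<t\le L$, take the words of length $t$ in $Q_s$ whose last digit is $1$.
\item \emph{Void rule.} For each $s$, all $t,t'$ with $\ell_s<t\le t'\le L$, and all $e,e'\in\{0,1\}$, take the words of length $t'$ in $Q_s$ whose digits $t$ and $t'$ equal $e$ and $e'$, respectively. Empty sets are omitted.
\end{itemize}
Since $t>\ell_s$ implies $t\ge s$, these menus have at most $\binom{L+1}2$ and $4\binom{L+2}3$ members, respectively.

Let $\Phi(\nu)$ be the largest total mass of $L+1$ leaves. The next lemma shows that some margin is positive unless $\Phi(\nu)$ is large.

\begin{lemma}\label{lem:menu}
Let $\beta=1/2$ under the lot rule and $\beta=1/3$ under the void rule. If $\Phi(\nu)<\beta$, then some member of the menu of $x$ has positive margin at $\nu$.
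\end{lemma}

\begin{proof}
Call a leaf \emph{occupied} if it has positive mass. There are more than $L+1$ occupied leaves and at most $L+1$ regions. Let $s$ be the largest index such that $Q_s$ contains at least two occupied leaves. Then $\gamma_s$ is the mass of at most $L$ leaves.

\emph{Lot rule.} Let $t$ be the last digit at which the occupied leaves of $Q_s$ do not all agree. Then $t>\ell_s$, and we take the corresponding set $\U$. Both values of digit $t$ occur, so $\nu^*>0$ and $\nu(\U)<\nu(Q_s)$. The occupied leaves of $Q_s$ agree after digit $t$, so each $v\in\U$ is extended by at most one of them. Hence $\gamma_s+\nu^*\le\Phi(\nu)<1/2$.

\emph{Void rule.} Let $t$ be the first digit at which the occupied leaves of $Q_s$ do not all agree. It divides them into two classes. Let $e$ be its value on the lighter class, whose mass is at most $(1-\gamma_s)/2$.

If this class is a single leaf, take $t'=t$ and $e'=e$. Then $\gamma_s+\nu^*\le\Phi(\nu)<1/2$. Otherwise let $t'>t$ be the first digit at which the class divides, and let $e'$ be its value on the lighter part. Since $\gamma_s\le\Phi(\nu)<1/3$, we get
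\[
\gamma_s+\nu^*\le\gamma_s+\frac{1-\gamma_s}4<\frac12.
\]
In both cases exactly one word of $\U$ has positive mass, so $2\nu^*-\nu(\U)=\nu^*>0$. The other class at digit $t$ ensures that $\nu(\U)<\nu(Q_s)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $L\ge4$ and all sufficiently large $n$, depending only on $L$,
\begin{align*}
\rho_\lot(n,k)&\le4(L+1)^{1/2}\,2^{-L/2}&&\text{if }k\ge\tbinom{L+1}2,\\
\rho_\void(n,k)&\le4(L+1)^{1/3}\,2^{-L/3}&&\text{if }k\ge4\tbinom{L+2}3.
\end{align*}
\end{theorem}

\begin{proof}
Fix the tie rule, and let $\beta$ be as in Lemma \ref{lem:menu}. The largest margin in the menu of a target is a continuous function of $\nu$. It depends on the target only through its word $z$, and it does not depend on $N$ or $n$. By Lemma \ref{lem:menu}, it is positive on the compact set
\[
K=\{\nu:\Phi(\nu)\le\beta-1/L\}.
\]
As there are finitely many words, there is $\eta_0=\eta_0(L)>0$ such that this function exceeds $\eta_0$ on $K$ for every $z$. Choose $N\ge2^{L/\eta_0}$, and let $n\ge2^{L+2}N$.

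By Lemma \ref{lem:votes}, the event $F^{(2)}$ occurs whenever $\nu\in K$ and $\eta\le\eta_0$. We apply Lemma \ref{lem:types}(ii) to each set of $L+1$ leaves and to each seed, and obtain
\[
1-\PP(F^{(2)})\le\binom{2^L}{L+1}\,2^m\Big(\frac{L+1}{2^L}\Big)^{(\beta-1/L)m}+N\,2^mN^{-\eta_0m}.
\]
The first term has rate at most $4(L+1)^\beta2^{-\beta L}$. The second has rate at most $2^{1-L}$, which is smaller.
\end{proof}

Taking $L=\lfloor\sqrt{2k}\rfloor-1$ and $L=\lfloor(3k/2)^{1/3}\rfloor-1$, respectively, gives the bounds stated in the Introduction. Together with Theorem \ref{thm:lower}, they yield the following.

\begin{corollary}
For all sufficiently large $k$ and all $n\ge n_0(k)$,
\[
0.49\sqrt k\le\log\frac1{\rho_\lot(n,k)}\le23\sqrt k,\qquad
0.26\,k^{1/3}\le\log\frac1{\rho_\void(n,k)}\le23\sqrt k.
\]
\end{corollary}

\section{Groups of Equal Size: The Constant $1/2$}\label{sec:equal}

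We now impose $|A|=|B|$, as in \cite{DDM}. Small groups are no longer available, and the limiting optimum is reached by mixing four cyclic orders of the same candidates.

\begin{theorem}\label{thm:equal}
For every even $n\ge4$ and every $k\ge1$,
\[
\rho^=_\void(n,k)\ge\rho^=_\lot(n,k)\ge\frac12-\frac1n.
\]
For every $k\ge4$, both rates tend to $1/2$ as $n\to\infty$ through even values.
\end{theorem}

\begin{proof}
\emph{Lower bound.} For any urn, some candidate $x$ occupies one of the last $n/2-1$ places with probability at least $1/2-1/n$. A voter who ranks $x$ there votes for $x$ in no group of size $n/2$. Hence $1-\PP(F_x)\ge(1/2-1/n)^m$.

\smallskip
\emph{The urn.} It remains to bound $\rho^=_\void(n,4)$ from above. Let $N\ge4$ and $n\ge2N^4$ be even. Arrange the candidates in pairs and give them labels in $\Z_N^4$. We require that the two labels of each pair differ by $N/2$ in every coordinate, and that every label is used at least twice.

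A voter draws a \emph{type} $(c,\theta)$ uniformly from $[4]\times\Z_N$. The voter ranks the candidates by their $c$-th coordinate, in the order $\theta,\theta+1,\dots,\theta-1$. Candidates with the same $c$-th coordinate appear in increasing order.

\smallskip
\emph{The menu.} After translating labels and seeds, we may assume that the target $x$ has label $(0,0,0,0)$. For $c\in[4]$, choose a candidate $j_c$ whose $c$-th coordinate is $N/2$ and whose other coordinates are $1$. The candidates with $c$-th coordinate in $E=\{1,\dots,N/2\}$ include exactly one member of each pair. Let $A_c$ be this set with $j_c$ replaced by $x$, and let $B_c$ be its complement. Then $|A_c|=n/2$.

Let $t_c$ and $s_c$ be the fractions of all voters that have a type $(c,\theta)$ with $\theta\in E$ and with $\theta\notin E$, respectively. Let $\eta$ be the largest fraction of voters of a single type.

Under the partition $A_c$, the voters counted by $t_c$ vote for $j_c$ in $B_c$, and those counted by $s_c$ vote for $x$ in $A_c$. Any other vote, cast by a voter of type $(c',\theta)$, goes to a candidate with $c'$-th coordinate $\theta$, because the group in question contains such a candidate. Thus each candidate other than $x$ and $j_c$ receives at most a fraction $4\eta$ of the votes.

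The voters who prefer $j_c$ to $x$ are those counted by $t_c$ and those of the three types $(c',1)$ with $c'\ne c$. Put $p=(s_c,t_c)_{c\in[4]}$ and
\[
g(p)=\max_{c\in[4]}\ \min\big\{s_c,\ t_c,\ \tfrac12-t_c\big\}.
\]
We conclude that some $A_c$ secures $x$ under the void rule whenever $g(p)>4\eta$.

\smallskip
\emph{The rate.} The vector $p$ is the empirical distribution of $m$ draws from the uniform distribution $U$ on eight cells. We claim that any distribution $p$ on these cells with $g(p)\le0$ has entropy at most $\log4$. Indeed, each $c$ then satisfies $s_c=0$, or $t_c=0$, or $t_c\ge1/2$.
\begin{itemize}
\item If no $t_c$ is at least $1/2$, at most four cells have positive mass.
\item If exactly one $t_c$ is at least $1/2$, the remaining mass lies on at most four other cells. The entropy is at most $\log2+(1-t_c)\log4\le\log4$.
\item If two of the $t_c$ are at least $1/2$, only two cells have positive mass.
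\end{itemize}
Hence $g(p)\le0$ implies $D(p\|U)\ge\log8-\log4=\log2$.

Fix $\varepsilon>0$. By continuity and compactness there is $\eta_0>0$, independent of $N$ and $n$, such that $g(p)\le4\eta_0$ implies $D(p\|U)\ge\log2-\varepsilon$. Lemma \ref{lem:types} gives
\[
1-\PP(F_x)\le(m+1)^8\Big(\frac{e^\varepsilon}2\Big)^m+4N\,2^m(4N)^{-\eta_0m}.
\]
Choose $N$ so that $(4N)^{\eta_0}\ge4$. By \eqref{eq:rate}, we then have $\rho^=_\void(n,4)\le e^\varepsilon/2$ for all even $n\ge2N^4$. Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\section{Conclusions}\label{sec:concl}

What information is worth to the agenda setter depends on whether the two groups must have the same size. If they must, the failure rate $4/5$ of \cite{DDM} can be lowered to $1/2$ and no further in the limit of many candidates, and two bits suffice to reach this value. If they need not, the rate can be made doubly exponentially small in the number of bits when there are enough candidates, but it is never below $e^{-23\sqrt k}$. With lots this bound is attained up to the constant in the exponent.

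Three questions remain open. With void ties and unrestricted sizes, our bounds leave the power of $k$ between $1/3$ and $1/2$. With equal sizes, we do not know whether two or three partitions already give the limit $1/2$. Finally, our constructions need many candidates, and we have not determined how the optimal rate behaves when $k$ and $n$ grow together.

\begin{thebibliography}{99}

\bibitem{BTT} J.~J. Bartholdi III, C.~A. Tovey and M.~A. Trick. How hard is it to control an election? \emph{Math. Comput. Modelling} 16 (1992), 27--40.

\bibitem{BC} D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. \emph{IEEE Trans. Automat. Control} 55 (2010), 2751--2766.

\bibitem{CLRVW} M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang. Six candidates suffice to win a voter majority. In \emph{Proc. 57th ACM Symposium on Theory of Computing} (2025), 1590--1601.

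\bibitem{DD} B. De Baets and E. De Santis. Voting profiles admitting all candidates as knockout winners. arXiv:2407.01382 (2024).

\bibitem{DDM} E. De Santis, A. Di Crescenzo and V. Mustaro. Strategic partitioning and manipulability in two-round elections. arXiv:2603.15338 (2026).

\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{EHH} G. Erd\'elyi, E. Hemaspaandra and L.~A. Hemaspaandra. More natural models of electoral control by partition. arXiv:1410.2652 (2014).

\bibitem{Han} G. Hansel. Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables. \emph{C. R. Acad. Sci. Paris} 258 (1964), 6037--6040.

\bibitem{HHR} E. Hemaspaandra, L.~A. Hemaspaandra and J. Rothe. Anyone but him: the complexity of precluding an alternative. \emph{Artificial Intelligence} 171 (2007), 255--285.

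\bibitem{Kor} J. K\"orner. Fredman--Koml\'os bounds and information theory. \emph{SIAM J. Algebraic Discrete Methods} 7 (1986), 560--570.

\end{thebibliography}

\end{document}
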